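# Equivalence of communication problems at finite block length, and the price of universal source-channel separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose all that is known about a channel is that it conveys $n$ letters of an i.i.d. source within distortion $D$, except with probability $\epsilon$. Agarwal, Sahai and Mitter showed that, with common randomness and vanishing errors, such channels have universal capacity $R_X(D)$. We keep the common randomness and find, up to a constant factor, the number of messages that can be sent with error $\delta$. For finite alphabets, $D_{\min}<D<D_{\max}$ and $0<\epsilon<\delta<1$, its logarithm is
$$nR_X(D)+\sqrt{nV}\,Q^{-1}(\epsilon/\delta)+\kappa\ln n+O(1).$$
Here $V$ is the source dispersion, and $\kappa$ is $1$ if $V>0$ and $\frac12$ if $V=0$.

We then allow any bounded expected loss as the guarantee, and replace the messages by any source with an excess-distortion criterion. On arbitrary alphabets and without taking limits, the best error is bounded on both sides by concave envelopes formed from the two source-coding curves. Finally, for the i.i.d. sources above with $V>0$ and $n$ large, any joint code with error $\epsilon$ over any channel set can be replaced by a separated system with error at most $2\sqrt\epsilon-\epsilon$. This value is asymptotically sharp.

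## I. INTRODUCTION

Shannon's separation theorem [1] says that, in the limit of long blocks, one number measures the difficulty of a communication problem. This paper asks what remains of that equivalence at a finite block length. If a system is known to solve one problem with error $\epsilon$, how well can it be made to solve another?

Agarwal, Sahai and Mitter [2], [3] answered the limiting question by treating the system as an unknown channel. Theorem 3.1 of [3] states that, with common randomness, the channels that convey an i.i.d. source $X$ within distortion $D$ have universal capacity $R_X(D)$. A universal separation theorem follows. The argument was later carried over to permutation-invariant distortion measures [4] and to unicast networks [5]. These are all statements about rate when errors vanish.

Finer results are available when the model is known. The second-order term of lossy source coding was found in [6], [7], and the third-order term is studied by Tan [8]. For a known memoryless channel, [9], [10] give the dispersion of joint coding and the loss from separation, and [11] shows that joint coding can at most double the error exponent. Mahmood, Viswanathan and Du [12] construct joint codes that are second-order universal over families of erasure or Gaussian channels. To our knowledge, no comparable result exists when the distortion guarantee is the only information about the channel.

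After the definitions of Section II, we give three such results. All use unlimited common randomness, as does [3].

- Section III sharpens Theorem 3.1 of [3] from an $o(n)$ remainder to an $O(1)$ remainder, for every finite-alphabet i.i.d. source with $D_{\min}<D<D_{\max}$. The two errors enter the second-order term only through their ratio.
- Section IV gives a one-shot reduction on arbitrary alphabets, from any problem with bounded loss to any problem with $0/1$ loss. For two finite i.i.d. problems with positive dispersions, it gives the exact second-order tradeoff. The error can be preserved only if the ratios of dispersion to rate agree. This parallels the "resonance" known for conversions of distributions and quantum states [13], [14] and of channels [15].
- Section V finds, for positive dispersion, the exact asymptotic worst-case cost of separation, both over channel sets and over single channels.

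## II. NOTATION AND DEFINITIONS

**Conventions:** Logarithms are natural, $Q$ is the standard Gaussian tail function, and $(u)_+=\max(u,0)$.

**Problems and channels:** A *problem* $\mathsf X$ consists of two measurable spaces, a source law $P$ on the first, and a measurable loss $\ell(x,y)\in[0,1]$. It is a *threshold problem* if $\ell$ takes only the values $0$ and $1$. In that case $B(y)=\{x:\ell(x,y)=0\}$ is the *ball* of $y$. A *channel* $W$ is any Markov kernel from the first space to the second. We write $\mathrm{err}(W)=E\,\ell(X,Y)$, where $X\sim P$ and $Y\sim W(\cdot|X)$.

*Definition 2.1 ($\mathcal C_{\mathsf X}(\epsilon)$):* This is the set of all channels with $\mathrm{err}(W)\le\epsilon$.

**Source codes:** The *source-coding curve* of $\mathsf X$ is
$$\eta_{\mathsf X}(M)=\inf_{y_1,\dots,y_M}E\min_i\ell(X,y_i),\qquad M=1,2,\dots$$
Its limit is $\eta_{\mathsf X}(\infty)$. As in [3], a source code is also regarded as a channel, one with at most $M$ outputs.

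**Reductions:** An *sc-code* is an encoder and a decoder that share a random variable, independent of the source and the channel. Let $\mathsf Z$ be a second problem, the *target*. Its source is encoded into one input of $W$, and its reproduction is decoded from the output. Define
$$\Delta(\mathsf Z|\mathsf X,\epsilon)=\inf_{\text{sc-codes}}\ \sup_{W\in\mathcal C_{\mathsf X}(\epsilon)}E\,\ell_{\mathsf Z}(Z,\hat Z).$$
The target $\mathsf U_M$ is a uniform message on $\{1,\dots,M\}$ that must be reproduced exactly.

**The i.i.d. problem:** Let $\mathcal X,\mathcal Y$ be finite, let $p$ be a positive distribution on $\mathcal X$, and let $d:\mathcal X\times\mathcal Y\to[0,\bar d]$. We assume
$$D_{\min}:=\sum_ap(a)\min_bd(a,b)<D<D_{\max}:=\min_b\sum_ap(a)d(a,b).$$
For sequences put $d(x,y)=\sum_id(x_i,y_i)$. The threshold problem $\mathsf X^n$ has $P=p^n$ and $B(y)=\{x:d(x,y)\le nD\}$. Write $\eta_n=\eta_{\mathsf X^n}$ and
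$$M^*(n,\epsilon,\delta)=\sup\{M:\Delta(\mathsf U_M|\mathsf X^n,\epsilon)\le\delta\}.$$
The set $\mathcal C_{X,D}$ of [3] consists of the channel sequences with $\mathrm{err}\to0$. The channel $W_\infty$ that minimizes distortion letter by letter has exponentially small error.

**Tilted information:** Let $R=R_X(D)>0$. Fix an optimal test channel $w$, and let $q$ be its output law. The optimality conditions for the rate-distortion function [16] say that $w$ has mean distortion $D$, and that for some $s>0$ the function $\jmath(a)=-\ln\sum_bq(b)e^{-s(d(a,b)-D)}$ satisfies
$$w(b|a)=q(b)e^{\jmath(a)-s(d(a,b)-D)},\qquad \sum_ap(a)e^{\jmath(a)-s(d(a,b)-D)}\le1\quad\text{for all }b\in\mathcal Y.\tag{1}$$
Under $p$, the mean of $\jmath$ is $R$. Its variance is the *dispersion* $V$. Put $\jmath(x)=\sum_i\jmath(x_i)$ and
$$t_n(u)=nR+\sqrt{nV}\,Q^{-1}(u).$$
Let $\kappa=1$ if $V>0$ and $\kappa=\frac12$ if $V=0$. Statements about $\mathsf X^n$ are for large $n$. The letter $C$ denotes constants that depend only on $(p,d,D)$.

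**Tools from probability:** Besides the Berry–Esseen theorem, we use two results.

(T1) Esseen [17]: if a finitely supported law on $\mathbb R^k$ lies on no affine hyperplane, a sum of $N$ independent copies falls in any given unit cube with probability $O(N^{-k/2})$, uniformly in the cube. Adding an independent vector preserves this bound.

(T2) Chen and Shao [18, Theorem 2.1]: let $X_1,\dots,X_n$ be independent, and let $H=\sum_i\xi_i$, where $\xi_i$ is a centered function of $X_i$ and $EH^2=1$. Let $\Theta$ be a function of all the $X_j$, and $\Theta_i$ a function of those with $j\ne i$. Then
$$\sup_z|\Pr(H+\Theta>z)-Q(z)|\le6.1\sum_iE|\xi_i|^3+E|H\Theta|+\sum_iE|\xi_i(\Theta-\Theta_i)|.$$

## III. $M^*(n,\epsilon,\delta)$ UP TO A CONSTANT FACTOR: FROM A SOURCE TO MESSAGES

*Theorem 3.1:* For the i.i.d. problem of Section II and fixed $0<\epsilon<\delta<1$,
$$\ln M^*(n,\epsilon,\delta)=nR+\sqrt{nV}\,Q^{-1}(\epsilon/\delta)+\kappa\ln n+O(1).$$

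Proof: The two directions run in parallel.

- The sender draws codewords from the fraction $\epsilon/\delta$ of the source that is hardest to compress. Conditioning on this fraction raises the channel's error from $\epsilon$ to at most $\delta$.
- The channel tosses a coin, as in an example of [2]. With probability about $\delta$ it behaves like a compressor with error $\epsilon/\delta$, and otherwise it is $W_\infty$.

Each direction needs an estimate for balls. Such estimates are standard in source coding [19], [7]; see also [8]. We prove the versions we need because we make no regularity assumptions.

*Lemma 3.2:* There are sets $T_n\subset\mathcal X^n$, with $P(T_n^c)$ exponentially small, such that for all $y\in\mathcal Y^n$ and all real $t$,
$$P\big(T_n\cap B(y)\cap\{\jmath\ge t\}\big)\le Cn^{-\kappa}e^{-t}.$$

Proof: Let $T_n$ consist of those $x$ with $\sum_id(x_i,b)\ge n(D+D_{\max})/2$ for every $b\in\mathcal Y$. Hoeffding's inequality bounds $P(T_n^c)$.

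Call $b,b'$ *parallel* if $d(\cdot,b)-d(\cdot,b')$ is constant. Call $b$ *frequent* if it occurs in $y$ at least $\alpha n$ times, where $\alpha=(D_{\max}-D)/(4|\mathcal Y|\bar d)$. Some letter is frequent. If all frequent letters are parallel, one of them, $b$, has the pointwise smallest $d(\cdot,b)$. Then every $x\in T_n$ has
$$d(x,y)\ge\sum_id(x_i,b)-|\mathcal Y|\alpha n\bar d>nD,$$
and the set in the lemma is empty. So assume that two frequent letters $b,b'$ are not parallel.

Under a new law $\tilde P$, let the $X_i$ be independent, with $\tilde P(X_i=a)$ proportional to $p(a)e^{\jmath(a)-s(d(a,y_i)-D)}$. The normalizers are at most $1$ by (1). Hence the probability in the lemma is at most
$$\tilde E\big[e^{-\jmath(X)+s(d(X,y)-nD)};\ \jmath(X)\ge t,\ d(X,y)\le nD\big].\tag{2}$$

Put $U_i=(\jmath(X_i),d(X_i,y_i))$. Form $\lfloor\alpha n\rfloor$ disjoint pairs $(i,i')$ with $y_i=b$ and $y_{i'}=b'$. Suppose a linear form with coefficients $(c_1,c_2)$ is almost surely constant on $U_i+U_{i'}$. By independence and full support, both $c_1\jmath+c_2d(\cdot,b)$ and $c_1\jmath+c_2d(\cdot,b')$ are constant. Subtracting gives $c_2=0$. If $V>0$, then $c_1=0$ as well.

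Apply (T1) to these pair sums, in the plane if $V>0$ and to the second coordinate if $V=0$. It shows that $\sum_iU_i$ lies in any unit square with probability at most $Cn^{-\kappa}$. Summing over unit squares bounds (2) by $Cn^{-\kappa}e^{-t}\sum_{j,k\ge0}e^{-j-sk}$. ∎

*Lemma 3.3:* Let $\pi(x)=q^n\{y:x\in B(y)\}$. If $V>0$, then for all real $t$,
$$P\big(\pi<e^{-t}/\sqrt n\big)\le Q\Big(\frac{t-nR}{\sqrt{nV}}\Big)+\frac C{\sqrt n}.$$
If $V=0$ and $t>nR$, this probability is at most $C/(t-nR)+C/\sqrt n$.

Proof: Fix $x$. Let $Y_i\sim w(\cdot|x_i)$ be independent, and put $\Lambda=d(x,Y)-nD$. By (1),
$$\pi(x)=e^{-\jmath(x)}E[e^{s\Lambda};\Lambda\le0].$$
Let $\psi(\theta)=\ln Ee^{\theta\Lambda}$ and $S(x)=\psi'(0)$. Under $P$, the variable $S$ is a sum of $n$ bounded, centered, i.i.d. terms.

For some letter $a_0$, the function $d(a_0,\cdot)$ is not constant on the support of $q$. Otherwise $w(\cdot|a)=q$ for all $a$, and $R$ would be $0$. So there is a constant $v>0$ such that, whenever $a_0$ occurs in $x$ at least $np(a_0)/2$ times,
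$$vn\le\psi''(\theta)\le\bar d^{\,2}n\qquad\text{for }|\theta|\le1.$$
Consider such an $x$ that also has $|S(x)|\le vn$. The remaining $x$ have exponentially small probability.

There is a $\theta$ with $\psi'(\theta)=0$ and $|\theta|\le|S|/(vn)\le1$. Convexity gives $\psi(\theta)\ge\theta S\ge-S^2/(vn)$. Under the law tilted by $e^{\theta\Lambda-\psi(\theta)}$, the variable $\Lambda$ is a centered sum of independent bounded terms, with variance of order $n$. By Berry–Esseen, for a large enough constant $h$, it lies in $[-h,0]$ with probability at least $1/(C\sqrt n)$. Thus
$$E[e^{s\Lambda};\Lambda\le0]\ge\frac{e^{\psi(\theta)-(s+1)h}}{C\sqrt n},$$
and therefore
$$-\ln\pi(x)\le\jmath(x)+\tfrac12\ln n+\frac{S(x)^2}{vn}+C.\tag{3}$$

If $V=0$, then $\jmath(x)=nR$, and Markov's inequality finishes the proof.

If $V>0$, use (T2) with $H=(\jmath(X)-nR)/\sqrt{nV}$ and $\Theta=S^2/(vn\sqrt{nV})$. Define $\Theta_i$ by omitting the $i$th term of $S$. We have $|\xi_i|\le Cn^{-1/2}$, $ES^4\le Cn^2$ and $|\Theta-\Theta_i|\le C(1+|S|)n^{-3/2}$. So all three error terms are $O(n^{-1/2})$. The constant in (3) changes the Gaussian tail by $O(n^{-1/2})$. ∎

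**Achievability:** Let $G\subset T_n\cap\{\jmath\ge t\}$ have positive probability. Draw $M$ codewords independently from $P(\cdot|G)$. Among the codewords in the ball $B(Y)$ of the received sequence, the decoder chooses one with the largest $\jmath$.

An error requires that the transmitted word $X$ lie outside $B(Y)$, or that another codeword lie in $B(Y)\cap\{\jmath\ge\jmath(X)\}$. The other codewords are independent of $(X,Y)$. By Lemma 3.2, the second event has probability at most
$$\frac{CM}{P(G)^2n^{\kappa}}\,E_P[e^{-\jmath};\jmath\ge t].$$
The expectation is at most $e^{-t}$. If $V>0$, it is at most $Ce^{-t}/\sqrt n$ by (T1). So over every channel $W$,
$$\Pr(\text{error})\le\Pr\big(X\notin B(Y)\,\big|\,X\in G\big)+\frac{CMe^{-t}}{P(G)^2\,n^{2\kappa-1/2}}.\tag{4}$$
The first term is at most $\mathrm{err}(W)/P(G)$.

Let $V>0$ and $u=\epsilon/\delta$. For a constant $A$, take
$$t=t_n(u+A/\sqrt n),\qquad G=T_n\cap\{\jmath\ge t\},\qquad M=\lfloor ne^t\rfloor.$$
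By Berry–Esseen, $P(G)\ge u+(A-C)/\sqrt n$. For $A>C$ and $W\in\mathcal C_{\mathsf X^n}(\epsilon)$, the bound (4) is then at most
$$\delta-\frac{\delta(A-C)}{2u\sqrt n}+\frac{C}{u^2\sqrt n}.$$
This is at most $\delta$ if $A$ is large enough. Also $\ln M=t_n(u)+\ln n+O(1)$.

If $V=0$, take $G=T_n$, $t=nR$ and $M=\lfloor\gamma\sqrt ne^{nR}\rfloor$. Then (4) is at most $\epsilon+C\gamma+o(1)$, which is below $\delta$ for a small constant $\gamma>0$.

**Converse:** For $L\ge1$, define a channel $W_L$ as follows. If $\pi(x)\ge1/L$, it draws $y$ from $q^n$ conditioned on $x\in B(y)$. Otherwise it draws $y$ from $q^n$. Then
$$\mathrm{err}(W_L)\le P(\pi<1/L),\qquad W_L(y|x)\le Lq^n(y)\ \text{ for all }x,y.$$
Fix the common randomness and sum the second inequality over the disjoint decoding sets, as in the meta-converse [20]. This shows that any code with $M$ messages succeeds over $W_L$ with probability at most $L/M$. Hence, if $\tau W_L+(1-\tau)W_\infty$ lies in $\mathcal C_{\mathsf X^n}(\epsilon)$ and $\delta<\tau\le1$, then
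$$M^*(n,\epsilon,\delta)\le\frac{L}{1-\delta/\tau}.\tag{5}$$

If $V>0$, take $\tau=\delta+n^{-1/2}$ and $L=\sqrt n\exp t_n(u-A/\sqrt n)$. By Lemma 3.3, the mixture has error at most $\tau\big(u-(A-C)/\sqrt n\big)+\mathrm{err}(W_\infty)$. This is at most $\epsilon$ if $A$ is large enough. Then (5) gives $M^*\le\sqrt nL$, so $\ln M^*\le t_n(u)+\ln n+O(1)$.

If $V=0$, take $\tau=1$ and $L=\sqrt ne^{nR+A}$. For large $A$, Lemma 3.3 gives $\mathrm{err}(W_L)\le\epsilon$, and (5) gives $M^*\le L/(1-\delta)$. This proves Theorem 3.1. ∎

The same bounds sharpen the theorem of [3] in its own model, where errors vanish at an unknown speed.

*Corollary 3.4:* Call a sequence $M_n$ *achievable* if some sequence of sc-codes of these sizes has vanishing error over every member of $\mathcal C_{X,D}$.

- If $V>0$, then $M_n$ is achievable if and only if $\limsup_n(\ln M_n-nR)/\sqrt n<\infty$.
- If $V=0$, then $M_n=o(\sqrt ne^{nR})$ is sufficient and $M_n=O(\sqrt ne^{nR})$ is necessary.

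Proof: For sufficiency, use (4) with $G=T_n\cap\{\jmath\ge t\}$. Take $t=nR+A\sqrt n$ with a large constant $A$ if $V>0$, and $t=nR$ if $V=0$. In both cases $P(G)$ is bounded away from zero.

If the necessary condition fails, Lemma 3.3 gives a subsequence along which $\mathrm{err}(W_{M_n/2})\to0$. Use $W_{M_n/2}$ on that subsequence and $W_\infty$ elsewhere. This channel lies in $\mathcal C_{X,D}$ and forces error at least $\frac12$ infinitely often. ∎

For later use we record the normal approximation of the source-coding curve [6], [7] when $V>0$. Drawing $M$ words from $q^n$ gives $\eta_n(M)\le P(\pi<(\ln n)/M)+1/n$. By Lemma 3.3,
$$\eta_n(M)\le Q\Big(\frac{\ln M-nR-\frac12\ln n-\ln\ln n}{\sqrt{nV}}\Big)+\frac C{\sqrt n}.\tag{6}$$
Lemma 3.2 gives $\eta_n(M)\ge P(T_n\cap\{\jmath\ge\ln M\})-C/n$. Together with Berry–Esseen, these yield
$$\sup_M\Big|\eta_n(M)-Q\Big(\frac{\ln M-nR}{\sqrt{nV}}\Big)\Big|\to0.\tag{7}$$

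## IV. $\Delta$ AS A CONCAVE ENVELOPE: FROM ONE PROBLEM TO ANOTHER

We now drop the product structure. For problems $\mathsf X,\mathsf Z$, an integer $K\ge1$ and $\epsilon>0$, let
$$\Psi_K(\epsilon)=\sup\Big\{\sum_i\tau_i\,\eta_{\mathsf Z}(N_i):\ \sum_i\tau_i\,\eta_{\mathsf X}(KN_i)<\epsilon\Big\}.$$
The supremum is over finite lists of positive integers $N_i$ and weights $\tau_i\ge0$ with $\sum_i\tau_i\le1$. Thus $\Psi_K$ is the nondecreasing concave envelope of the origin and the points $(\eta_{\mathsf X}(KN),\eta_{\mathsf Z}(N))$.

*Theorem 4.1:* Let $\mathsf X$ be any problem and $\mathsf Z$ any threshold problem. Let $\eta_{\mathsf X}(\infty)<\epsilon<1$. For all integers $m\ge2$ and $K\ge2m^2\ln(m/\epsilon)$,
$$\Psi_1\big(\epsilon-\eta_{\mathsf X}(\infty)\big)\ \le\ \Delta(\mathsf Z|\mathsf X,\epsilon)\ \le\ \Psi_K(\epsilon)+\eta_{\mathsf Z}(\infty)+\frac2m .$$

When both curves tend to zero, the two bounds differ only by $2/m$ in error and a shift of $\ln K$ nats in code size. Neither quantity depends on the alphabets, the sources or the losses.

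The code in the proof divides the target source into classes with different codeword laws, an idea due to Csiszár [21] and used in [9]. The laws are obtained from the greedy covering argument [22].

*Lemma 4.2:* Let $\nu$ be a measure of total mass at most $\lambda$. Let $\mathcal B$ be a family of measurable sets such that any $N$ or fewer of them leave mass at least $\theta>0$ uncovered. Then there is a probability measure $\nu'$ with $\theta\nu'\le\nu$ and $\nu'(B)\le\ln(\lambda/\theta)/N$ for all $B\in\mathcal B$.

Proof: Put $\beta=\ln(\lambda/\theta)/N$, and start with $G$ equal to the whole space. While some $B\in\mathcal B$ has $\nu(G\cap B)>\beta\nu(G)$, remove it from $G$. After $N$ removals we would have $\nu(G)<\lambda e^{-\beta N}=\theta$, which is impossible. So the process stops earlier, with $\nu(G)\ge\theta$. Take $\nu'=\nu(\cdot|G)$. ∎

Proof of Theorem 4.1:

**Converse:** Take a list $(\tau_i,N_i)$ that is feasible for $\Psi_1(\epsilon-\eta_{\mathsf X}(\infty))$. With probability $\tau_i$, let the channel apply a nearly optimal source code for $\mathsf X$ with $N_i$ words. With the remaining probability, let it apply a source code whose loss is close to $\eta_{\mathsf X}(\infty)$. Since the constraint is strict, the codes can be chosen so that this channel lies in $\mathcal C_{\mathsf X}(\epsilon)$.

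Given the common randomness and the choice $i$, the decoder has at most $N_i$ possible outputs. Its expected loss is then at least $\eta_{\mathsf Z}(N_i)$. Averaging gives the lower bound.

**A supporting line:** On $(0,\infty)$, the function $\Psi_K$ is concave and nondecreasing, with values in $[0,1]$. Let $u\mapsto\mu_0+\lambda u$ be a supporting line at $\epsilon$. Letting $u\downarrow0$ shows $\mu_0\ge0$, and so $0\le\lambda\le1/\epsilon$. Letting $u\downarrow\eta_{\mathsf X}(KN)$ shows, with $\mu=\mu_0+\eta_{\mathsf Z}(\infty)$, that
$$\eta_{\mathsf Z}(N)\le\mu+\lambda\,\eta_{\mathsf X}(KN)\qquad\text{for all }N\ge1.\tag{8}$$
It suffices to build one code whose error over every channel $W$ is at most $\mu+2/m+\lambda\,\mathrm{err}(W)$.

**Classes for the target:** For $i\ge1$, let $M_i$ be the least $N$ with $\eta_{\mathsf Z}(N)<\mu+i/m$. These numbers are finite and nonincreasing. Let $r\le m$ be the number of indices with $M_i\ge2$, so that $M_{r+1}=1$. Minimality and (8) give
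$$\lambda\,\eta_{\mathsf X}\big(K(M_i-1)\big)\ge i/m\qquad\text{for }i\le r.\tag{9}$$

For $i\le r+1$, choose reproductions $\hat z_{i1},\dots,\hat z_{iM_i}$ whose balls cover a set $A_i$ with $P_Z(A_i)\ge(1-\mu-i/m)_+$. For $i=r+1,r,\dots,1$ in turn, choose a measure $\rho_i\le P_Z-\sum_{j>i}\rho_j$, concentrated on $A_i$, so that $\sum_{j\ge i}\rho_j$ has mass $(1-\mu-i/m)_+$. The bound on $P_Z(A_i)$ leaves enough mass on $A_i$ to do this.

The encoder puts $z$ in class $i$ with probability $(d\rho_i/dP_Z)(z)$. Each class $i\le r$ has probability at most $1/m$. The probability of receiving no class is at most $\mu+1/m$.

**Codeword laws:** Attach to $X$ an independent uniform variable on $[0,1]$, and let $\bar P$ be the joint law. Put $\bar B(y)=\{(x,u):\ell(x,y)\le u\}$. The $\bar P$-mass outside $\bar B(y_1)\cup\dots\cup\bar B(y_N)$ equals $E\min_j\ell(X,y_j)$, which is at least $\eta_{\mathsf X}(N)$.

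We construct probability measures $\nu_1,\dots,\nu_r$ such that
$$\frac1m\sum_{i\le r}\nu_i\le\lambda\bar P,\qquad \nu_i(\bar B(y))\le\frac{\ln(\lambda m)}{K(M_i-1)}\quad\text{for all }y.\tag{10}$$
Suppose $\nu_1,\dots,\nu_{i-1}$ have been chosen with $\nu=\lambda\bar P-\frac1m\sum_{j<i}\nu_j\ge0$. By (9), any $K(M_i-1)$ of the sets $\bar B(y)$ leave uncovered a $\nu$-mass of at least $i/m-(i-1)/m$. Lemma 4.2 with $\theta=1/m$ supplies $\nu_i$.

**Encoding and decoding:** For $i\le r$ and $j\le M_i$, draw independent codewords $C_{ij}\sim\nu_i$ from the common randomness.

If $z$ is in class $i\le r$, the encoder takes the first $j$ for which $\hat z_{ij}$ covers $z$, and transmits the $x$-coordinate of $C_{ij}$. Otherwise it transmits a fixed input. If exactly one codeword $C_{ij}$ lies in $\bar B(Y)$, the decoder outputs $\hat z_{ij}$. Otherwise it outputs $\hat z_{r+1,1}$.

**Error events:** The loss is zero unless one of the following occurs.

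- The source receives no class. This has probability at most $\mu+1/m$.
- A codeword is transmitted and lies outside $\bar B(Y)$. By the first part of (10), the sub-probability law of the transmitted codeword is at most $\lambda\bar P$. So this has probability at most $\lambda\,\mathrm{err}(W)$.
- A codeword that was not transmitted lies in $\bar B(Y)$. Given the source and its class, such codewords are independent of $Y$. By the second part of (10), this has probability at most
$$\sum_{i\le r}\frac{M_i\ln(\lambda m)}{K(M_i-1)}\le\frac{2m\ln(m/\epsilon)}K\le\frac1m.$$

Adding the three bounds completes the proof. ∎

*The statement and the proof refer only to source codes. No information measure appears, so the reduction is operational in the sense of [3].*

*Corollary 4.3:* Let $\mathsf X^n$ and $\mathsf Z^k$ be i.i.d. problems as in Section II, with rates $R_X,R_Z$ and dispersions $V_X,V_Z>0$. Suppose $kR_Z=nR_X+\beta\sqrt{nV_X}+o(\sqrt n)$ for a real $\beta$. Put
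$$\sigma=\sqrt{\frac{V_Z/R_Z}{V_X/R_X}},\qquad \phi(u)=Q\Big(\frac{Q^{-1}(u)-\beta}{\sigma}\Big),$$
and let $\hat\phi$ be the least concave majorant of $\phi$ on $[0,1]$. Then for $0<\epsilon<1$,
$$\Delta(\mathsf Z^k|\mathsf X^n,\epsilon)\to\hat\phi(\epsilon).$$
Moreover $\hat\phi(\epsilon)\ge\epsilon$, with equality if and only if $\sigma=1$ and $\beta\le0$.

Proof: Fix $K$ and put $\xi=(\ln N-nR_X)/\sqrt{nV_X}$. By (7), uniformly in $N$,
$$\big(\eta_{\mathsf X^n}(KN),\ \eta_{\mathsf Z^k}(N)\big)=\big(Q(\xi),\ Q((\xi-\beta)/\sigma)\big)+o(1).$$
The values of $\xi$ become dense in $\mathbb R$, so this set of points converges to the graph of $\phi$ in Hausdorff distance. Since $\hat\phi$ is continuous and nondecreasing, $\Psi_K(\epsilon_n)\to\hat\phi(\epsilon)$ whenever $\epsilon_n\to\epsilon$. Both terms $\eta(\infty)$ tend to zero. Apply Theorem 4.1, let $n\to\infty$, and then let $m\to\infty$.

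Finally, $\hat\phi(0)=0$ and $\hat\phi(1)=1$. By concavity $\hat\phi(\epsilon)\ge\epsilon$, with equality exactly when $\phi(u)\le u$ for all $u$. That means $(\xi-\beta)/\sigma\ge\xi$ for all real $\xi$, which holds exactly when $\sigma=1$ and $\beta\le0$. ∎

It was observed in [2] that a guarantee on *expected* distortion does not permit reliable communication. Theorem 4.1 shows exactly what it does permit.

*Corollary 4.4:* Take $p,d,D$ as in Section II with $D_{\min}=0$, and let $D_X(\cdot)$ be the distortion-rate function. Consider all channels with $E\,d(X,Y)\le nD$ for $X\sim p^n$. For $\rho>0$, the least worst-case error of sc-codes with $\lceil e^{n\rho}\rceil$ messages tends to $\min\{1,D/D_X(\rho)\}$. Here and below, division by zero gives $\infty$.

Proof: We have $\eta_{\mathsf U_M}(N)=(1-N/M)_+$. Only $N<M$ contribute to $\Psi_K$, and $N=\lfloor M/m\rfloor$ may be used in $\Psi_1$. So for any problem with $\eta_{\mathsf X}(\infty)=0$ and any $M\ge m$, Theorem 4.1 gives
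$$\Big(1-\frac1m\Big)\min\Big\{1,\frac{\epsilon}{\eta_{\mathsf X}(\lfloor M/m\rfloor)}\Big\}\le\Delta(\mathsf U_M|\mathsf X,\epsilon)\le\frac{\epsilon}{\eta_{\mathsf X}(KM)}+\frac2m.$$
Take $\ell=d(x,y)/(n\bar d)$ and $\epsilon=D/\bar d$. By the rate-distortion theorem [1], both denominators tend to $D_X(\rho)/\bar d$. Now let $m\to\infty$. ∎

## V. THE PRICE OF UNIVERSAL SOURCE-CHANNEL SEPARATION WITH COMMON RANDOMNESS

**Joint and separated systems:** Let $\mathcal A$ be a nonempty set of channels between any two measurable spaces. It *carries $\mathsf X^n$ with error $\epsilon$* if one sc-code turns every member of $\mathcal A$ into a member of $\mathcal C_{\mathsf X^n}(\epsilon)$.

A *separated system* consists of a source code with a fixed number $M$ of words and an sc-code for $M$ messages. Between them is a shared, uniformly random permutation of the labels, which the receiver undoes. As in [9], the permutation prevents the channel code from using the meaning of the labels.

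For each $\mathcal A$, take the infimum over separated systems of the worst excess-distortion probability on $\mathcal A$. Let $S_n(\epsilon)$ be the supremum of this quantity over all sets that carry $\mathsf X^n$ with error $\epsilon$. Let $S_n^1(\epsilon)$ be the same supremum over sets with one member. The source, $n$, $D$ and the channels are the same for the joint and the separated system.

*Theorem 5.1:* Consider the i.i.d. problem of Section II with $V>0$, and let $0<\epsilon<1$.

(a) $S_n(\epsilon)\le2\sqrt\epsilon-\epsilon$ for all large $n$, and $S_n(\epsilon)\to2\sqrt\epsilon-\epsilon$.

(b) $S_n^1(\epsilon)\to\delta_1$, where $\delta_1$ is the unique root in $(0,1)$ of $\delta+(1-\delta)\ln(1-\delta)=\epsilon$.

Proof: Suppose the channel code has error $\gamma$ for a uniform message. Because of the permutation, each source label arrives correctly with probability $1-\gamma$, and otherwise becomes a uniformly random different label. Wrong labels contribute at most $2\max_yP(B(y))=2(1-\eta_n(1))$ to the success probability, and this tends to zero by (7). So the success probability with the best source code satisfies
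$$(1-\gamma)(1-\eta_n(M))\le\text{success}\le(1-\gamma)(1-\eta_n(M))+o(1).\tag{11}$$

For $0<u<1$, let $F_u$ be an optimal source code with $\lceil e^{t_n(u)}\rceil$ words, regarded as a channel. Put $F_0=W_\infty$. By (7), $\mathrm{err}(F_u)\to u$.

For the lower bounds, consider any sequence of separated systems, of sizes $M_n$. It suffices to treat subsequences along which $\eta_n(M_n)$ has a limit $u_0$. If $u_0=1$, the success probability tends to zero, so assume $u_0<1$. For $u>u_0$, (7) gives $e^{t_n(u)}/M_n\to0$. Counting outputs then shows that
$$\text{the channel code's error over }F_u\text{ tends to }1\text{ for every }u>u_0.\tag{12}$$

**Upper bound in (a):** The proof of Theorem 3.1 with $\delta=\sqrt\epsilon$ gives a code with $\ln M\ge t_n(\sqrt\epsilon)+\ln n-O(1)$ and error at most $\sqrt\epsilon$ over $\mathcal C_{\mathsf X^n}(\epsilon)$. Composing it with the given joint code, as in [3], yields a channel code for $\mathcal A$. At this $M$, the argument of $Q$ in (6) exceeds $Q^{-1}(\sqrt\epsilon)$ by at least a positive multiple of $(\ln n)/\sqrt n$. So $\eta_n(M)\le\sqrt\epsilon$ for all $n$ beyond a threshold that does not depend on $\mathcal A$. By (11), the success probability is at least $(1-\sqrt\epsilon)^2$.

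**Lower bound in (a):** Take $\mathcal A=\mathcal C_{\mathsf X^n}(\epsilon)$. If $\max(u_0,\epsilon)<u<1$ and $0<\tau<\epsilon/u$, then $\tau F_u+(1-\tau)F_0$ lies in $\mathcal A$ for large $n$. By (11) and (12), the success probability over it is at most $(1-\tau)(1-u_0)+o(1)$. Let $\tau\uparrow\epsilon/u$ and $u\downarrow\max(u_0,\epsilon)$. The bound becomes $0$ if $u_0\le\epsilon$. Otherwise it becomes
$$(1-\epsilon/u_0)(1-u_0)\le(1-\sqrt\epsilon)^2.$$

**Upper bound in (b):** For $0<\delta<1$ and $0\le u<1$, put $g_\delta(u)=(\delta-u)_+/(1-u)$. This is a form of the equal-revenue distribution used in robust pricing [23]. The function is nonincreasing, and
$$(1-u)(1-g_\delta(u))=\min(1-\delta,1-u),\qquad\int_0^1g_\delta=\delta+(1-\delta)\ln(1-\delta).$$
The integral increases strictly from $0$ to $1$ with $\delta$.

Fix $\delta>\delta_1$, and choose $m$ with $\frac1m\sum_{i=1}^{m-1}g_\delta(i/m)>\epsilon$. For $1\le i<m$, let
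$$G_i=T_n\cap\{t_n(i/m)\le\jmath<t_n((i-1)/m)\},$$
where $t_n(0)=\infty$. Then $P(G_i)\to1/m$. Let $\gamma_i$ be the error of the given joint system conditioned on $X\in G_i$. For large $n$,
$$\sum_iP(G_i)\gamma_i\le\epsilon<\sum_iP(G_i)g_\delta(i/m).$$
So some $i$ has $\gamma_i<g_\delta(i/m)$, and this forces $i/m<\delta$.

Apply (4) with $G=G_i$, $t=t_n(i/m)$ and $M=\lceil e^t\rceil$. The channel error is at most $g_\delta(i/m)+o(1)$, and the source error tends to $i/m$. By (11), the success probability is at least $1-\delta-o(1)$, uniformly in the channel.

**Lower bound in (b):** Fix $\delta<\delta_1$. Choose $m$ with $1-1/m\ge\delta$ and $\frac1m\sum_{i=0}^{m-1}g_\delta(i/m)<\epsilon$. Let $I\in\{0,\dots,m-1\}$ satisfy $\Pr(I>i)=g_\delta(i/m)$. Consider the single channel that draws $I$ and applies $F_{I/m}$. Its error tends to $E[I]/m<\epsilon$, so it carries $\mathsf X^n$ with error $\epsilon$ for large $n$.

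By (12), the channel code's error over it is at least
$$\Pr(I/m>u_0)-o(1)\ge g_\delta(u_0)-o(1).$$
By (11), the success probability is at most $1-\delta+o(1)$. Letting $\delta\to\delta_1$ in the two bounds proves (b). ∎

*As $\epsilon\to0$, the two limits behave like $2\sqrt\epsilon$ and $\sqrt{2\epsilon}$. In the worst case, separation replaces the error by its square root, up to a constant. Not knowing the channel costs a further factor $\sqrt2$.*

## VI. CONCLUSION

With common randomness, the two source-coding curves determine how well a solution of one problem can solve a threshold problem, up to the slack in Theorem 4.1. The rate-distortion function is the first-order summary of such a curve. The conclusion of [3] suggested, for reasons connected with common randomness, that communication problems might have further invariants. Corollary 4.3 exhibits one that is present even when common randomness is free. Two finite i.i.d. problems with positive dispersions can replace each other at second order, with no increase in error, exactly when they have the same ratio $V/R$.

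We have not determined the constant term in Theorem 3.1, or the best dependence of $K$ on $m$ in Theorem 4.1. Targets judged by expected distortion also remain open, since the code of Section IV uses the threshold form of the target's loss.
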